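\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathds 1}
\newcommand{\dd}{\operatorname{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\title{Prescribing the Nash equilibrium: hierarchical null controllability of a nonlocal degenerate parabolic equation with boundary followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a Stackelberg--Nash game for the weakly degenerate equation $y_t-\ell(\int_0^1y\,dx)(a(x)y_x)_x=h\one_{\cO}$, in which the \textit{leader} chooses $h$ and two \textit{followers} choose the Dirichlet data. The function $\ell\in C^2$ is bounded and uniformly positive, and its derivative is bounded and has no zeros. The followers observe interior intervals, each having an endpoint in $\cO$ away from the other interval. We prove that the leader can dictate what the followers do: for every pair of compactly supported $C^2$ strategies, some open-loop control $h\in L^2$ makes this pair a strict Nash equilibrium and drives the state to zero. This holds in any time, for all initial data of finite energy, all cost parameters and all $C^2$ targets, with no decay at the final time. The effect is nonlinear. For constant $\ell$, in some of the same geometries, one nonzero constant target makes null controllability impossible. The proof uses the multiplicative coupling of the optimality system as a control on the adjoint states, and then adds a fast oscillation that the followers see only if they deviate.
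\end{abstract}

\textbf{MSC Classification (2020)}: Primary: 93B05, 35K65; Secondary: 91A65, 93C10.

\textbf{Keywords}: Degenerate parabolic equations, nonlocal coefficient, Stackelberg--Nash strategy, boundary controls, incentives.

\section{Introduction}

Fix $T>0$ and write $Q=(0,1)\times(0,T)$. This paper concerns a control problem with three players for the equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&y_t-\ell\Big(\int_0^1y\,dx\Big)\big(a(x)y_x\big)_x=h\one_{\cO}&&\text{in }Q,\\
&y(0,t)=v^1(t),\quad y(1,t)=v^2(t)&&\text{on }(0,T),\\
&y(\cdot,0)=y_0&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
The leader $h$ acts on a nonempty open set $\cO\subset(0,1)$, and the followers $v^1,v^2$ act at the endpoints. Throughout, $a\in C([0,1])\cap C^1((0,1])$ is weakly degenerate,
\begin{equation}\label{Ha}
a(0)=0,\qquad a>0\ \text{ and }\ 0\le xa'\le Ka\ \text{ in }(0,1],\qquad K\in[0,1),
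\end{equation}
and the nonlocal coefficient satisfies
\begin{equation}\label{Hl}
\ell\in C^2(\R),\qquad 0<\ell_0\le\ell\le\ell_1,\qquad \ell'\in L^\infty(\R).
\end{equation}
The datum $y_0$ lies in the energy space $H^1_a(0,1)$, recalled in Section \ref{S2}. Coefficients of this kind describe populations whose mobility depends on their total size \cite{CL}. We call $\int_0^1y\,dx$ the \emph{mass}.

The leader wants $y(\cdot,T)=0$. Follower $i$ wants the state to stay near a target $y_{i,d}$ on a nonempty open interval $\cO_{i,d}$, whose closure we assume to lie in $(0,1)$. Given $\alpha_i,\mu_i>0$, the cost of this follower is
\begin{equation}\label{cost}
J_i(h,v^1,v^2)=\frac{\alpha_i}2\int_{\cO_{i,d}\times(0,T)}|y-y_{i,d}|^2dxdt+\frac{\mu_i}2\int_0^T|v^i|^2dt .
\end{equation}

\begin{definition}
Let $h\in L^2(\cO\times(0,T))$. We call $(\bar v^1,\bar v^2)\in L^2(0,T)^2$ a \emph{Nash equilibrium} associated with $h$ if, for all $v^1,v^2\in L^2(0,T)$,
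\[
J_1(h,\bar v^1,\bar v^2)\le J_1(h,v^1,\bar v^2),\qquad J_2(h,\bar v^1,\bar v^2)\le J_2(h,\bar v^1,v^2).
\]
It is \emph{strict} if the $i$-th inequality is strict whenever $v^i\ne\bar v^i$.
\end{definition}

These are global minimality conditions for functionals that need not be convex. A pair that satisfies only the first order conditions is usually called a \emph{Nash quasi-equilibrium}.

Hierarchical control of evolution equations goes back to Lions \cite{Lions} and, with several followers, to D\'iaz and Lions \cite{DL}. Araruna, Fern\'andez-Cara and Santos \cite{AFS} obtained exact controllability in this framework, and distinct observation regions were treated in \cite{AFGS}. For uniformly parabolic equations, boundary followers were studied by Araruna, Fern\'andez-Cara and da Silva \cite{AFdS}; see also \cite{HP,DK}. Degenerate equations were considered in \cite{AAF}, after the controllability theory of \cite{ACF}.

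For nonlocal diffusion coefficients, local null controllability with one control was proved in \cite{FLM} and, with degeneracy, in \cite{DLV}. The closest work to ours is that of L\'imaco, Barreira, Silva and Yapu \cite{LBSY}. They prove hierarchical null controllability for the equation in \eqref{state} with distributed followers and small data, and they point out that $\ell$ produces a multiplicative coupling in the optimality system. They leave the game \eqref{state} open; it is system (5.5) of their Section 5.2, without the semilinear term. Later papers deal with moving domains \cite{GLY} and quasi-linear systems \cite{Loli}.

The results of \cite{AFS,AFGS,AFdS,AAF,LBSY} have two restrictions in common. Nash equilibria are obtained when the $\mu_i$ are large, that is, when the followers are weak. In addition, the targets must converge very fast to the leader's goal as $t\to T$, so that in the end the three players agree. Whether the second restriction is needed is asked in \cite[Remark 1]{BMO}. Our main result removes both for \eqref{state}, and shows that the leader can even choose the equilibrium.

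\begin{theorem}\label{main}
Assume \eqref{Ha}, \eqref{Hl} and that
\begin{equation}\label{geo}
\text{for }\{i,j\}=\{1,2\},\text{ some endpoint }x_i\text{ of }\cO_{i,d}\text{ belongs to }\cO\setminus\overline{\cO_{j,d}}.
\end{equation}
Let $y_0\in H^1_a(0,1)$ be such that
\begin{equation}\label{mono}
\ell'\text{ has no zero in the closed interval }\mathcal I\text{ with endpoints }0\text{ and }\textstyle\int_0^1y_0\,dx .
\end{equation}
Then, for any $T>0$, any $\alpha_i,\mu_i>0$, any $y_{i,d}\in C^2(\overline{\cO_{i,d}}\times[0,T])$ and any $\bar v^1,\bar v^2\in C^2_c(0,T)$, there exists $h\in L^2(\cO\times(0,T))$ such that $(\bar v^1,\bar v^2)$ is a strict Nash equilibrium associated with $h$ and the corresponding solution of \eqref{state} satisfies $y(\cdot,T)=0$.
\end{theorem}

If $\ell'$ never vanishes, every $y_0\in H^1_a(0,1)$ is allowed. If we only know that $\ell'(0)\neq0$, it suffices that the mass of $y_0$ be small, whatever its norm. Condition \eqref{geo} holds, for instance, when $\cO$ is an interval that meets both $\cO_{i,d}$ and these have disjoint closures. The choice $\bar v^1=\bar v^2=0$ shows that the leader can make inaction optimal for each follower, however cheap it is to act. We do not claim that $h$ has no other equilibrium.

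The next result shows that Theorem \ref{main} cannot be proved by linearization at zero.

\begin{proposition}\label{linear}
Assume \eqref{Ha} and let $\ell$ be a positive constant. Suppose that $\sup\cO<\beta:=\sup\cO_{2,d}$ and that $y_{2,d}$ is continuous on $\overline{\cO_{2,d}}\times[0,T]$, with $y_{2,d}(\beta,T)\ne0$. Then, for any $\alpha_i,\mu_i>0$, any $y_0\in H^1_a(0,1)$, any $h\in L^2(\cO\times(0,T))$ and any associated Nash equilibrium, $y(\cdot,T)\neq0$.
\end{proposition}

For example, take $a(x)=\sqrt x$, $\cO=(0.3,0.7)$, $\cO_{1,d}=(0.1,0.4)$, $\cO_{2,d}=(0.6,0.9)$, $y_{1,d}=-1$, $y_{2,d}=1$ and $\ell(r)=1+\epsilon\tanh r$. If $0<\epsilon<1$, every initial state can be driven to zero at a strict Nash equilibrium. If $\epsilon=0$, none can.

The mechanism is as follows. Suppose the leader expects the coefficient to be $\bar L(t)$ and adds to the state a function $w$ supported in $\cO$, by means of the control $w_t-\bar L(aw_x)_x$. If a follower deviates, the mass changes, the coefficient becomes some $L(t)$, and the source $(L-\bar L)(aw_x)_x$ appears. An open-loop control therefore reacts to the mass like a feedback, with a gain chosen by the leader. We use this twice: to impose the first order conditions exactly, and to make every deviation unprofitable.

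That a leader who \emph{observes} the followers can enforce an outcome is the theme of incentive theory \cite{BS,HLO}, and penalties based on one aggregate quantity appear in \cite{Holm}. Here the leader observes nothing. Replacing feedback by fast oscillations is the principle of vibrational control \cite{Meerkov}, and working along a specially built nonzero trajectory is in the spirit of the return method \cite{Coron}.

\medskip
\noindent{\bf Outline of the paper}. Section \ref{S2} gives the functional setting and the optimality system. In Section \ref{S3} we solve this system with prescribed followers and zero final state. Section \ref{S4} turns the solution into a strict Nash equilibrium and proves Theorem \ref{main}. Section \ref{S5} contains comments and open questions. Proposition \ref{linear} is proved in Appendix \ref{AppA}, and the well-posedness of \eqref{state} in Appendix \ref{AppB}.

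\section{The problem of the followers}\label{S2}

Dividing $J_i$ by $\alpha_i$, we assume from now on that $\alpha_1=\alpha_2=1$.

\subsection{Functional setting}

Let $H=L^2(0,1)$, with norm $\|\cdot\|$. We write $(f,g)=\int_0^1fg\,dx$, without conjugation for complex functions. By \eqref{Ha}, $a(x)\ge a(1)x^K$, so $1/a\in L^1(0,1)$. As in \cite{ACF}, let $V=H^1_a(0,1)$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and satisfy $\sqrt a\,u_x\in H$. Set
\[
Au=-(au_x)_x,\qquad D(A)=\{u\in V:\ au_x\in H^1(0,1)\}.
\]
The operator $A$ is positive and self-adjoint with compact resolvent, and $V=D(A^{1/2})$. We extend $A$ to a map $H\to D(A)'$ and put $\|z\|_{V'}=\|A^{-1/2}z\|$. The semigroup $e^{-sA}$ preserves positivity and is contractive in $L^\infty$.

Boundary data $v=(v^1,v^2)$ are lifted by
\[
b_2(x)=\Big(\int_0^1\frac1a\Big)^{-1}\int_0^x\frac1a,\qquad b_1=1-b_2,\qquad Bv=v^1b_1+v^2b_2 .
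\]
A \emph{solution} of \eqref{state} is a function $y\in L^2(Q)$ such that
\begin{equation}\label{abs}
y_t+\ell\big((y,1)\big)A(y-Bv)=h\one_{\cO}\ \text{ in }L^2(0,T;D(A)'),\qquad y(0)=y_0 .
\end{equation}
This is the usual solution by transposition, and it belongs to $C([0,T];V')$.

\begin{proposition}\label{wp}
For $y_0\in H$, $h\in L^2(\cO\times(0,T))$ and $v\in L^2(0,T)^2$, problem \eqref{state} has exactly one solution.
\end{proposition}

The proof is in Appendix \ref{AppB}. We record some linear facts. Let $L:(0,T)\to[\ell_0,\ell_1]$ be measurable, $G\in L^2(Q)$ and $z_0\in H$. By the classical change of time $s(t)=\int_0^tL$, the problem $z_t+LAz=AG$, $z(0)=z_0$, has a unique solution in $L^2(Q)$, and
\begin{gather}
z(t)=e^{-s(t)A}z_0+\int_0^tAe^{-(s(t)-s(t'))A}G(t')\,dt',\label{duh}\\
\frac d{dt}\|z\|_{V'}^2+\ell_0\|z\|^2\le\ell_0^{-1}\|G\|^2.\label{energy}
\end{gather}
If $z_0$ and $G$ stay bounded, then $(z,\varphi)$ stays bounded in $H^1(0,T)$ for each $\varphi\in D(A)$. Approximating $1$ in $H$ by such $\varphi$, we obtain:
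\begin{itemize}
\item[(C)] as $L$ varies and $(z_0,G)$ ranges over a bounded set, the masses $(z,1)$ form a relatively compact subset of $L^2(0,T)$.
\end{itemize}
Finally, for $f\in\{b_1,b_2,1\}$ and $s>0$,
\begin{equation}\label{ker}
\|A^{1/2}e^{-sA}f\|\le Cs^{-1/4},\qquad \|Ae^{-sA}f\|\le Cs^{-3/4}.
\end{equation}
Only small $s$ matters. Let $\chi$ be the piecewise linear function that vanishes at $0$ and $1$ and equals $1$ on $[\sqrt s,1-\sqrt s]$. Then $\|(1-\chi)f\|\le Cs^{1/4}$ and $\|A^{1/2}(\chi f)\|\le Cs^{-1/4}$, and \eqref{ker} follows from the spectral theorem.

\subsection{The optimality system}

We use the spaces
\[
\mathcal Y=H^1(0,T;H)\cap L^2(0,T;D(A)),\qquad \mathcal P=C^1([0,T];H)\cap C([0,T];D(A)).
\]
Let $\bar v\in C_c^2(0,T)^2$, and suppose that the state given by $(h,\bar v)$ is $\bar y=Y+B\bar v$ with $Y\in\mathcal Y$. Put $\bar m=(\bar y,1)$ and $\bar L=\ell(\bar m)$. The optimality system of follower $i$ is
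\begin{equation}\label{opt}
\left\{\begin{aligned}
&-p^i_t+\bar LAp^i+\ell'(\bar m)\,(Y,Ap^i)=(\bar y-y_{i,d})\one_{\cO_{i,d}}&&\text{in }Q,\\
&\mu_i\bar v^i=-\bar L\,(b_i,Ap^i)&&\text{on }(0,T),\\
&p^i(\cdot,T)=0&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
Here $(b_1,Ap)=(ap_x)(0)$ and $(b_2,Ap)=-(ap_x)(1)$. The term $(Y,Ap^i)=\int_0^1a\bar y_xp^i_x\,dx$, which does not depend on $x$, is the multiplicative coupling of \cite{LBSY}. We only need \eqref{opt} through the following identity.

\begin{lemma}\label{ident}
Let $p^i\in\mathcal P$ solve \eqref{opt}. Replace $\bar v^i$ by $\bar v^i+\xi$, with $\xi\in L^2(0,T)$, and call the new pair $v$ and the new state $\bar y+z$. Set
\[
\eta=(z,1),\quad L=\ell(\bar m+\eta),\quad\delta=L-\bar L,\quad\rho^2=\int_{\cO_{i,d}\times(0,T)}z^2+\mu_i\int_0^T\xi^2 .
\]
Then
\begin{equation}\label{zeq}
z_t+LA(z-\xi b_i)=-\delta AY,\qquad z(0)=0,
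\end{equation}
and
\begin{equation}\label{Jid}
\begin{split}
J_i(h,v)-J_i(h,\bar v)=\frac{\rho^2}2&+\int_0^T\big(\ell'(\bar m)\eta-\delta\big)(Y,Ap^i)\,dt\\
&-\int_0^T\delta\,(z-\xi b_i,Ap^i)\,dt .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two equations \eqref{abs} gives \eqref{zeq}. Test it with $p^i$ and write $L=\bar L+\delta$:
\[
\int_0^T\Big[(z,-p^i_t+\bar LAp^i)-\bar L\xi(b_i,Ap^i)+\delta(z-\xi b_i,Ap^i)+\delta(Y,Ap^i)\Big]dt=0 .
\]
By \eqref{opt}, the first two terms add up to $\int_{\cO_{i,d}}(\bar y-y_{i,d})z\,dx+\mu_i\bar v^i\xi-\ell'(\bar m)\eta\,(Y,Ap^i)$. It remains to expand the squares in \eqref{cost}.
\end{proof}

\section{Null controllability of the optimality system}\label{S3}

In this section and the next, the hypotheses of Theorem \ref{main} are in force. Since $\bar v^i$ is prescribed, \eqref{opt} is overdetermined. We first find the value that the coupling term must take, and then build a trajectory that produces this value.

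\subsection{Preliminaries}

Define
\[
\dd(x,x')=\Big|\int_x^{x'}a^{-1/2}\Big|,\qquad \|u\|_E^2=\int_E\big(|u|^2+a|u_x|^2\big)dx .
\]
For $\lambda\in\mathbb C\setminus(-\infty,0]$ put
\[
u^i_\lambda=A(A+\lambda)^{-1}b_i,\qquad k_i(\lambda)=(u^i_\lambda,1).
\]
Thus $u^i_\lambda$ solves $\lambda u=(au_x)_x$, equals $1$ at the endpoint $x=i-1$, and vanishes at the other endpoint. The function $k_i$ is the transfer function from the boundary datum at $x=i-1$ to the mass. We start with an estimate of Agmon type \cite{Agmon}.

\begin{lemma}\label{agmon}
Let $\lambda=\kappa^2$ with $\re\kappa\ge1$, and let $E\subset[0,1]$ be closed. The following hold with constants independent of $\lambda$.
\begin{enumerate}
\item[(i)] $\|(A+\lambda)^{-1}f\|_E\le Ce^{-\dd(E,\operatorname{supp}f)\re\kappa}\|f\|$ for $f\in H$.
\item[(ii)] If $i-1\notin E$ and $\epsilon>0$, then $\|u^i_\lambda\|_E\le C|\lambda|e^{-(\dd(E,i-1)-\epsilon)\re\kappa}$.
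\item[(iii)] For some $\lambda_0\ge1$ and $c>0$, we have $c|\lambda|^{-1}\le|k_i(\lambda)|\le C|\lambda|^{-1/2}$ when $\re\lambda\ge\lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u=(A+\lambda)^{-1}f$ and $\phi=(\re\kappa-1)\dd(\cdot,\operatorname{supp}f)$. Multiply the equation by $\bar\kappa e^{2\phi}\bar u$, integrate and take real parts. Since $\sqrt a|\phi_x|\le\re\kappa-1$, we get
\[
\int_0^1e^{2\phi}\big(|\kappa u|^2+a|u_x|^2\big)dx\le\|f\|\,\|e^\phi\kappa u\| .
\]
This proves (i), because $\dd(0,1)<\infty$.

(ii) Let $\tilde b_i$ be the product of $b_i$ with a smooth cutoff that equals $1$ near $i-1$ and has small support. Then
\[
u^i_\lambda=\tilde b_i-(A+\lambda)^{-1}\big(\lambda\tilde b_i-(a\tilde b_{i,x})_x\big),
\]
and (i) applies.

(iii) Write $u=u^i_\lambda$ and let $j\ne i$. Testing the equation of $u$ with $1-\bar u-\tilde b_j\in V$ gives
\[
\lambda k_i(\lambda)=\lambda\|u\|^2+\|\sqrt a\,u_x\|^2+\int_0^1\big(\lambda u\tilde b_j+au_x\tilde b_{j,x}\big)dx .
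\]
By (ii), the last integral tends to $0$ as $|\lambda|\to\infty$ with $\re\lambda>0$. Also $1=|\int_0^1u_x|^2\le\|\sqrt a\,u_x\|^2\int_0^1a^{-1}$. Hence $\re(\lambda k_i(\lambda))\ge c$ when $\re\lambda$ is large.

For the upper bound, $k_i$ is the Laplace transform of $s\mapsto(Ae^{-sA}b_i,1)$. By \eqref{ker}, this function is $O(s^{-1/2})$ and its derivative is $O(s^{-3/2})$. Split the integral at $s=1/|\lambda|$ and integrate by parts in the second piece.
\end{proof}

By (ii) and (iii), the formula
\[
U^i(s)=\frac1{2\pi\ii}\int_{\re\lambda=\lambda_0}e^{\lambda s}\,\frac{u^i_\lambda}{k_i(\lambda)}\,d\lambda
\]
defines a real function $U^i\in C^\infty(\R;H^1_{\rm loc}(0,1))$. It solves $U_s=(aU_x)_x$ and is $O(e^{\lambda_0s})$. Moving the line of integration to the right shows that it vanishes for $s\le0$.

\begin{lemma}\label{flux}
Let $S>0$ and $F\in C^2_c(0,S)$. There is $\gamma_F\in H^1(0,S)$, vanishing near $0$, with the following property. If $g\in H^1(0,S;H)$ vanishes outside $\cO_{i,d}$ and
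\begin{equation}\label{gam}
\gamma(\sigma)=\gamma_F(\sigma)+\int_0^\sigma\big(U^i(\sigma-s),g(s)\big)\,ds,
\end{equation}
then the solution of
\begin{equation}\label{peq}
p_\sigma+Ap=g-\gamma(\sigma),\qquad p(0)=0,
\end{equation}
belongs to $C^1([0,S];H)\cap C([0,S];D(A))$ and satisfies $(b_i,Ap)=F$.
\end{lemma}

\begin{proof}
Extend $g$ and $F$ by zero, and denote Laplace transforms by hats. Define $\gamma_F$ by $\hat\gamma_F=-\hat F/k_i$. Lemma \ref{agmon}(iii) gives $|\lambda\hat\gamma_F|\le C|\widehat{F''}|$ for $\re\lambda\ge\lambda_0$. By the Paley--Wiener theorem, $\gamma_F\in H^1_{\rm loc}(\R)$ and $\gamma_F$ vanishes to the left of $\operatorname{supp}F$.

The source in \eqref{peq} lies in $H^1(0,S;H)$, which gives the regularity of $p$. Finally,
\[
(b_i,A\hat p)=(u^i_\lambda,\hat g)-k_i(\lambda)\hat\gamma=\hat F .\qedhere
\]
\end{proof}

For $\varphi\in V$ and $s>0$ we set
\[
Z^i_\varphi(s)=Ae^{-sA}\varphi-\int_0^s(Ae^{-s'A}\varphi,1)\,U^i(s-s')\,ds' .
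\]
The integral converges because $\|Ae^{-sA}\varphi\|=O(s^{-1/2})$. By Duhamel's formula and Fubini's theorem, replacing $g$ by $g+f$ in Lemma \ref{flux} increases $(\varphi,Ap(\sigma))$ by
\begin{equation}\label{resp}
\int_0^\sigma\big(Z^i_\varphi(\sigma-s),f(s)\big)\,ds .
\end{equation}

\begin{lemma}\label{uc}
Let $\varphi\in V$, $c\in\R$, $s_0>0$, and let $\omega\subset(0,1)$ be open and nonempty. If $Z^i_\varphi=cU^i$ in $\omega\times(0,s_0)$, then $\varphi=0$ and $c=0$.
\end{lemma}

\begin{proof}
The difference $Z^i_\varphi-cU^i$ solves $Z_s=(aZ_x)_x$. For a locally uniformly parabolic equation with $C^1$ principal coefficient, a strong solution that vanishes in $\omega\times(0,s_0)$ vanishes in $(0,1)\times(0,s_0)$; see \cite{SS}. Letting $s\to0$ in the sense of distributions gives $(a\varphi_x)_x=0$, so $\varphi=0$.

Suppose $c\ne0$. Then $U^i=0$ for $s<s_0$. Its Laplace transform is $u^i_\lambda/k_i(\lambda)$, so $\|u^i_\lambda\|_{[1/4,3/4]}\le Ce^{-s_0\lambda}$ for large real $\lambda$. On the other hand, with $u=u^i_\lambda$, the function $\mathcal E=\lambda u^2+(au_x)^2$ satisfies
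\[
|\mathcal E_x|\le\sqrt\lambda\,(1+1/a)\,\mathcal E,\qquad \mathcal E(i-1)\ge\lambda .
\]
Hence $\mathcal E\ge e^{-C\sqrt\lambda}$ on $[0,1]$, a contradiction.
\end{proof}

\subsection{Estimates near the final time}

Choose a smooth $\bar m:[0,T]\to\mathcal I$ with $\bar m(0)=(y_0,1)$ and $\bar m=0$ near $T$. It will be the mass of the equilibrium state. Put
\[
\bar L=\ell(\bar m),\qquad \sigma=\int_t^T\bar L,\qquad S=\int_0^T\bar L .
\]
We regard functions of $t$ also as functions of the backward time $\sigma$. Thus $t=T$ corresponds to $\sigma=0$, and $t=0$ to $\sigma=S$.

We call $Y\in\mathcal Y$ \emph{admissible} if $Y|_{t=0}=y_0$, $Y|_{t=T}=0$, the function $\bar y=Y+B\bar v$ has mass $\bar m$, and
\begin{equation}\label{hdef}
h:=\bar y_t+\bar LAY
\end{equation}
vanishes outside $\cO$. In that case $\bar y$ solves the nonlinear problem \eqref{state} with controls $(h,\bar v)$, and $\bar y(T)=0$. Let $\mathcal Y_0$ be the space of $w\in\mathcal Y$ that vanish at $t=0$ and $t=T$ and that, at each time, have zero mass and compact support in $\cO$. Adding an element of $\mathcal Y_0$ preserves admissibility.

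Let $X_i=\nu_i(x-x_i)$, where $\nu_i=\pm1$ is chosen so that $X_i>0$ on $\cO_{i,d}$. By \eqref{geo}, there are disjoint open intervals $I_i\ni x_i$ with $\overline{I_i}\subset\cO\setminus\overline{\cO_{j,d}}$. Their parts $\{X_i<0\}$ lie in the unobserved region
\[
\mathcal G=\cO\setminus\big(\overline{\cO_{1,d}}\cup\overline{\cO_{2,d}}\big).
\]
Fix $\psi_0\in C_c^\infty(\mathcal G)$ with mass $1$, and define
\[
\Pi f=f-(f,1)\psi_0,\qquad \mathcal T=\{\Psi\in C^\infty_c(\mathcal G):\ (\Psi,1)=0\}.
\]

Under \eqref{Ha}, the equation $Y_s+AY=h\one_\cO$ is null controllable in any positive time, from any datum in $H$, with $L^2$ controls \cite{ACF}. Solve $Y_t+\bar LAY=h\one_\cO-B\bar v_t$ from $y_0$, with $h=0$ until $\bar v$ has vanished for good. Then use \cite{ACF} and the change of time to reach zero before $T$. Adding $\big(\bar m-(Y+B\bar v,1)\big)\psi_0$, we obtain an admissible $Y^0$ that vanishes near $t=T$.

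To each admissible $Y$ we associate the pair $(p^i,\gamma^i)$ given by Lemma \ref{flux} for
\[
g^i=\bar L^{-1}(\bar y-y_{i,d})\one_{\cO_{i,d}},\qquad F^i=-\mu_i\bar L^{-1}\bar v^i .
\]
By \eqref{mono}, we may define the \emph{defect}
\begin{equation}\label{defect}
R^i=\frac{\bar L\gamma^i}{\ell'(\bar m)}-(Y,Ap^i).
\end{equation}
It belongs to $H^1(0,T)$, since $\frac d{dt}(Y,Ap^i)=(Y_t,Ap^i)+(AY,p^i_t)$. As $\partial_t=-\bar L\partial_\sigma$, the function $p^i\in\mathcal P$ solves \eqref{opt} if $R^i=0$.

The pair $(p^i,\gamma^i)$ depends only on the values of $Y$ in $\cO_{i,d}$. Changing $Y$ in $\mathcal G$ therefore changes $R^i$ in an explicit linear way. To cancel both defects we need $Ap^1$ and $Ap^2$ to be independent as functionals on $\mathcal T$, with quantitative bounds as $\sigma\to0$, where both tend to zero.

\begin{lemma}\label{layer}
There exist an admissible $Y$, a number $\sigma_0\in(0,S/2)$ and smooth maps $\Psi_1,\Psi_2:(0,2\sigma_0]\to\mathcal T$ such that, on $(0,2\sigma_0]$, the matrix $M_{ij}=(\Psi_j,Ap^i)$ is invertible and
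\begin{gather}
|M^{-1}|+\sigma|\partial_\sigma M^{-1}|\le C\sigma^{-3/2},\label{Mb}\\
\|\Psi_j\|+\sigma\|\partial_\sigma\Psi_j\|+\sigma\|A\Psi_j\|\le C\sigma^{1/4},\label{Pb}\\
|R^i|+\sigma|\partial_\sigma R^i|\le C\sigma^2.\label{Rb}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Two bounds for the semigroup.} For $x_*$ in a compact subset of $(0,1)$, the function $(a\cdot(x-x_*))_x=a'(x-x_*)+a$ is bounded above, because $a'\ge0$. The comparison principle gives
\begin{equation}\label{up}
e^{-\sigma A}\big[(\cdot-x_*)^2\big](x)\le(x-x_*)^2+C\sigma .
\end{equation}
Next, the kernel of $e^{-\sigma A}$ dominates the Dirichlet heat kernel of the same operator on $I_i$, where it is uniformly elliptic. By Aronson's interior lower bound \cite{Aronson}, the latter is at least $c\sigma^{-1/2}e^{-C|x-x'|^2/\sigma}$ for small $\sigma$ and $x,x'$ near $x_i$. Hence, for small $\sigma$,
\begin{equation}\label{low}
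e^{-\sigma A}\one_{\{\sqrt\sigma<X_i<2\sqrt\sigma\}}\ge c>0\qquad\text{where }|X_i|\le2\sqrt\sigma .
\end{equation}

\emph{The trajectory.} Let $n_i\in\{0,1,2\}$ be the order of vanishing of $y_{i,d}(\cdot,T)$ at $x_i$, with $n_i=2$ if this order is at least two. By Taylor's formula there is a sign $\varepsilon_i=\pm1$ such that, on $\cO_{i,d}$,
\begin{equation}\label{taylor}
-\varepsilon_i\,y_{i,d}(\cdot,T)\ge cX_i^{n_i}-CX_i^2,\qquad |y_{i,d}(\cdot,T)|\le CX_i^{n_i}.
\end{equation}
Take $\chi_i\in C_c^\infty(I_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ near $x_i$. Take a smooth $\vartheta(\sigma)$ equal to $1$ near $0$ and to $0$ near $S$. For $\Lambda\ge1$, set
\[
Y=Y^0+\Lambda\,\sigma\vartheta(\sigma)\,\big(\varepsilon_1\Pi\chi_1+\varepsilon_2\Pi\chi_2\big).
\]
This function is admissible. Until $\Lambda$ is fixed, only the constants written $C_\Lambda$ depend on it. For small $\sigma$ we have
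\[
g^i=\ell(0)^{-1}(\varepsilon_i\Lambda\sigma\chi_i-y_{i,d})\one_{\cO_{i,d}},\qquad \gamma^i(0)=0,\qquad|\gamma^i_\sigma|\le C_\Lambda\sigma,
\]
where we used \eqref{gam} and $U^i(0)=0$. Moreover $(Y,Ap^i)=\Lambda\sigma\sum_j\varepsilon_j(A\Pi\chi_j,p^i)$, with $p^i\in C^1([0,S];H)$ vanishing at $\sigma=0$. This proves \eqref{Rb}.

\emph{The derivative of $p^i$.} Put
\[
q^i=p^i_\sigma=e^{-\sigma A}g^i(0)+\int_0^\sigma e^{-sA}(g^i_\sigma-\gamma^i_\sigma)(\sigma-s)\,ds .
\]
We estimate the first term with \eqref{up}--\eqref{taylor} and $|X_i|^{n_i}\le\sigma^{n_i/2}(1+X_i^2/\sigma)$. In the integral, we apply \eqref{low} for $\sigma/4<s<\sigma$ to the part containing $\chi_i$, and $L^\infty$ contractivity to the rest. For small $\sigma$ and $|X_i|\le\sqrt\sigma$, this gives
\begin{equation}\label{near}
\varepsilon_iq^i\ge c\sigma^{n_i/2}+(c\Lambda-C)\sigma-C_\Lambda\sigma^2,\qquad |q^i|\le C_\Lambda\sigma^{n_i/2}.
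\end{equation}
If $x\in\overline{I_j}\cup\operatorname{supp}\psi_0$ with $j\ne i$, then $\one_{\cO_{i,d}}\le C(\cdot-x)^2$. So \eqref{up} with $x_*=x$ yields
\begin{equation}\label{far}
|q^i|\le C\sigma+C_\Lambda\sigma^2\qquad\text{on }\overline{I_j}\cup\operatorname{supp}\psi_0 .
\end{equation}

\emph{The matrix.} Take $\psi\in C_c^\infty(-1,0)$ nonnegative with integral $1$, and let
\[
\Psi_j(\sigma)=\psi(X_j/\sqrt\sigma)-\sqrt\sigma\,\psi_0 .
\]
For small $\sigma$, both $\Psi_j$ and $\partial_\sigma\Psi_j$ lie in $\mathcal T$. By scaling, \eqref{Pb} holds, and $A\Psi_j$ and $\partial_\sigma\Psi_j$ are $O(\sigma^{-1/2})$ in $L^1$. By \eqref{peq}, $(\Psi,Ap^i)=-(\Psi,q^i)$ for every $\Psi\in\mathcal T$. Thus
\[
M_{ij}=-(\Psi_j,q^i),\qquad \partial_\sigma M_{ij}=(A\Psi_j-\partial_\sigma\Psi_j,q^i).
\]
Fix $\Lambda$ large and then $\sigma_0$ small. From \eqref{near} and \eqref{far} we get, on $(0,2\sigma_0]$,
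\[
|M_{ii}|-|M_{ij}|\ge c\sigma^{(n_i+1)/2}\quad(j\neq i),\qquad |\partial_\sigma M_{ik}|\le C\sigma^{(n_i-1)/2}\quad(k=1,2).
\]
Let $\Delta$ be the diagonal matrix with entries $\sigma^{(n_i+1)/2}$. Then $\Delta^{-1}M$ is uniformly diagonally dominant, so its inverse is bounded, and $|\Delta^{-1}\partial_\sigma M|\le C/\sigma$. Hence $|M^{-1}|\le C\sigma^{-3/2}$ and $|M^{-1}\partial_\sigma M|\le C/\sigma$, which imply \eqref{Mb}.
\end{proof}

\subsection{Global null controllability of the optimality system}

\begin{theorem}\label{quasi}
There is an admissible $Y$ whose associated functions $p^1,p^2\in\mathcal P$ solve \eqref{opt}. Furthermore, there are $\Theta_1,\Theta_2\in C^1((0,S];D(A))$, with values in $\mathcal T$, such that for $0<\sigma\le S$
\begin{equation}\label{dual}
(\Theta_k,Ap^i)=\one_{\{i=k\}},\qquad \|\Theta_k\|+\sigma\|\partial_\sigma\Theta_k\|+\sigma\|A\Theta_k\|\le C\sigma^{-5/4}.
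\end{equation}
\end{theorem}

Since $\sigma^{-1/4}\in L^2(0,S)$, the bound in \eqref{dual} has the following consequence:
\begin{equation}\label{mult}
\begin{gathered}
\text{if }R\in H^1(0,S),\ R(S)=0\text{ and }|R|+\sigma|\partial_\sigma R|\le C\sigma^2\text{ near }\sigma=0,\\
\text{then }R\,\Theta_k\in\mathcal Y_0 .
\end{gathered}
\end{equation}

\begin{proof}
Start from the trajectory of Lemma \ref{layer}. Let
\[
\mathcal F_i=C_c^\infty\big((I_i\cap\cO_{i,d})\times(\sigma_0,S)\big).
\]
Adding $\bar L\,\Pi f\in\mathcal Y_0$ to $Y$, with $f\in\mathcal F_i$, replaces $g^i$ by $g^i+f$. It does not affect $(p^j,\gamma^j)$ or $R^j(S)$ for $j\ne i$, and it changes nothing for $\sigma\le\sigma_0$.

\emph{Step 1: the defects at the initial time.} At $\sigma=S$ we have $Y=y_0$. By \eqref{gam} and \eqref{resp}, the perturbation $f$ increases $R^i(S)$ by
\[
\int_0^S\big(c_0U^i(S-s)-Z^i_{y_0}(S-s),f(s)\big)\,ds,\qquad c_0=\frac{\ell((y_0,1))}{\ell'((y_0,1))}\ne0 .
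\]
By Lemma \ref{uc}, this linear form is nonzero on the functions $f$ supported in $\{\sigma>2\sigma_0\}$. Using one such $f$ for each $i$, we may assume that $R^1(S)=R^2(S)=0$, with Lemma \ref{layer} still valid. Let $\mathcal N_i\subset\mathcal F_i$ be the kernel of the form.

\emph{Step 2: independence for $\sigma\ge2\sigma_0$.} Fix linearly independent $\Phi_1,\dots,\Phi_4\in\mathcal T$ and consider the $C^1$ curves
\[
r^i(\sigma)=\big((\Phi_k,Ap^i(\sigma))\big)_{1\le k\le4}\in\R^4 .
\]
Let $T^i_\sigma f$ be the increase of $r^i(\sigma)$ caused by $f$. For $\sigma\in[2\sigma_0,S]$, the map $T^i_\sigma:\mathcal F_i\to\R^4$ is onto. Indeed, if $(c_k)$ is orthogonal to its range, then \eqref{resp} and Lemma \ref{uc} give $\sum c_k\Phi_k=0$. So $T^i_\sigma$ has rank at least $3$ on $\mathcal N_i$. By continuity and compactness, $\mathcal N_i$ has a subspace $\mathcal N_i'$ of finite dimension $n$ on which the rank is at least $3$ for all these $\sigma$.

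Given a $C^1$ curve $r^*$ in $\R^4$, the set of $f\in\mathcal N'_i$ such that
\[
r^i(\sigma)+T^i_\sigma f=\tau\,r^*(\sigma)\quad\text{for some }\sigma\in[2\sigma_0,S],\ \tau\in\R,
\]
has measure zero. In fact, locally in $\sigma$ one can solve three of these equations for three coordinates of $f$, as $C^1$ functions of $\sigma$, $\tau$ and the other $n-3$ coordinates. The set is thus covered by finitely many $C^1$ images of subsets of $\R^{n-1}$.

Apply this first with $i=1$ and $r^*=0$, and then with $i=2$ and $r^*$ equal to the new curve $r^1$. We find arbitrarily small perturbations after which $r^1(\sigma)$ and $r^2(\sigma)$ are independent on $[2\sigma_0,S]$. We take them so small that $M$ remains invertible on $[\sigma_0,2\sigma_0]$.

\emph{Step 3: cancelling the defects.} On $(0,2\sigma_0]$, the functions $\sum_j(M^{-1})_{jk}\Psi_j$ satisfy \eqref{dual}, by \eqref{Mb} and \eqref{Pb}. Let $\mathbf r$ be the $2\times4$ matrix with rows $r^1,r^2$. Near $[2\sigma_0,S]$, its right inverse $\mathbf r^{\mathsf T}(\mathbf r\mathbf r^{\mathsf T})^{-1}$ gives $C^1$ combinations of the $\Phi_k$ that satisfy the identity in \eqref{dual}. A partition of unity in $\sigma$ yields $\Theta_1$ and $\Theta_2$.

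By \eqref{Rb}, Step 1 and \eqref{mult}, the function $Y+R^1\Theta_1+R^2\Theta_2$ is admissible. It agrees with $Y$ on both observation intervals, so it has the same $(p^i,\gamma^i)$. By \eqref{defect} and \eqref{dual}, both of its defects vanish.
\end{proof}

\section{Null controllability at a strict Nash equilibrium}\label{S4}

Let $Y$, $p^i$ and $\Theta_k$ be given by Theorem \ref{quasi}. The two integrals in \eqref{Jid} have no sign and need not be small, so $\bar v$ may fail to be an equilibrium. We now modify $Y$ in $\mathcal G$ so that a change of mass becomes expensive.

Take a nonnegative, nonzero $W_0\in C_c^\infty(-\varrho,0)$, where $\varrho=(\ell_0\min_ia(x_i))^{1/2}$. Put
\[
W=W_0',\qquad W_N=N^{1/2}\big(W(NX_1)+W(NX_2)\big),\qquad N\in\mathbb N .
\]
For large $N$ we have $W_N\in\mathcal T$. The set $\mathcal K=\{1\}\cup\{Ap^k(t):t\in[0,T],\ k=1,2\}$ is compact in $H$.

\begin{lemma}\label{osc}
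The integrals $\int_0^\infty\|Ae^{-sA}W_N\|\,ds$ are bounded in $N$, and
\[
\epsilon_N:=\sup_{\phi\in\mathcal K}|(W_N,\phi)|+\int_0^\infty\sup_{\phi\in\mathcal K}|(Ae^{-sA}W_N,\phi)|\,ds\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We have $\|W_N\|\le C$ and $\|AW_N\|\le CN^2$. An integration by parts gives $\|W_N\|_{V'}\le C/N$. Substitute $s=\tau/N^2$ in the integrals and put $\Xi_N(\tau)=N^{-2}Ae^{-\tau A/N^2}W_N$. Then
\[
\|\Xi_N(\tau)\|\le C\min(1,\tau^{-3/2}),\qquad\|\Xi_N(\tau)\|_{V'}\le C/(N\tau).
\]
The first bound proves the first claim. Both $W_N$ and $\Xi_N(\tau)$ tend weakly to zero in $H$, hence uniformly against $\mathcal K$. The second claim follows by dominated convergence.
\end{proof}

Choose $\Gamma_N\to\infty$ such that $\Gamma_N\epsilon_N\to0$. With $\theta(t)=t(T-t)^2$ and $\theta_N(t)=\Gamma_N\theta(t)\cos(N^2t)$, define
\[
Y_N=Y_N^\flat+\theta_NW_N,\qquad Y^\flat_N=Y-\theta_N\sum_{k=1}^2(W_N,Ap^k)\,\Theta_k .
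\]
By \eqref{mult}, $Y_N$ is admissible. Let $h_N\in L^2(\cO\times(0,T))$ be its control \eqref{hdef}. By \eqref{dual}, the sequence $Y^\flat_N$ is bounded in $L^\infty(0,T;H)$, and
\begin{equation}\label{same}
Y_N=Y\ \text{ on }\cO_{1,d}\cup\cO_{2,d},\qquad (Y_N,Ap^i)=(Y,Ap^i).
\end{equation}
So the same $p^1,p^2$ solve \eqref{opt} for $Y_N$, and $J_i(h_N,\bar v)$ does not depend on $N$.

We claim that $\bar v$ is a strict Nash equilibrium associated with $h_N$ for all large $N$. Suppose not. Then, along a subsequence, a fixed follower $i$ has deviations $\xi_N\ne0$ that do not increase $J_i$. Define $z_N,\eta_N,L_N,\delta_N,\rho_N$ as in Lemma \ref{ident}, with $Y_N$ in place of $Y$. Since the costs are bounded, $0<\rho_N\le C$. Below, $|\cdot|_2$ is the norm of $L^2(0,T)$, and constants do not depend on $N$.

By \eqref{zeq}, $z_N=z^\flat_N+z^\sharp_N$, where both terms vanish at $t=0$ and
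\begin{align}
\partial_tz_N^\flat+L_NAz_N^\flat&=A(L_N\xi_Nb_i-\delta_NY^\flat_N),\label{flat}\\
\partial_tz_N^\sharp+L_NAz_N^\sharp&=-\delta_N\theta_NAW_N.\label{sharp}
\end{align}
The next lemma shows that these deviations must move the mass. The one after it shows that, in the limit, they cannot move the coefficient.

\begin{lemma}\label{moves}
For large $N$, $\|z_N^\flat\|_{L^2(Q)}\le C\rho_N$ and $\|z^\sharp_N\|_{L^2(Q)}\le C\Gamma_N\rho_N$. Along a subsequence, $\eta_N/\rho_N$ converges in $L^2(0,T)$ to some $\eta_*\neq0$.
\end{lemma}

\begin{proof}
We have $|\delta_N|\le C|\eta_N|$. In the variable $s=\int_0^tL_N$, formula \eqref{duh} for $z^\sharp_N$ is a convolution. Young's inequality and Lemma \ref{osc} give
\begin{equation}\label{young}
\|z^\sharp_N\|_{L^2(Q)}\le C\Gamma_N|\eta_N|_2,\qquad\Big|\sup_{\phi\in\mathcal K}|(z^\sharp_N,\phi)|\Big|_2\le C\Gamma_N\epsilon_N|\eta_N|_2 .
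\end{equation}
By \eqref{energy},
\[
\frac d{dt}\|z^\flat_N\|_{V'}^2+\ell_0\|z^\flat_N\|^2\le C(\xi_N^2+\eta_N^2).
\]
Approximating $1$ in $H$ by elements of $V$, we have for every $\epsilon>0$
\[
|\eta_N|\le\epsilon\|z^\flat_N\|+C_\epsilon\|z^\flat_N\|_{V'}+|(z^\sharp_N,1)| .
\]
Taking $\epsilon$ small and using Gronwall's lemma, we get $\|z^\flat_N\|_{L^2(Q)}\le C|\xi_N|_2+o(1)|\eta_N|_2$. Also $|\eta_N|_2\le\|z^\flat_N\|_{L^2(Q)}+o(1)|\eta_N|_2$. Together with \eqref{young}, these inequalities yield, for large $N$,
\begin{equation}\label{apriori}
|\eta_N|_2+\|z^\flat_N\|_{L^2(Q)}+|(z_N,Ap^i)|_2\le C|\xi_N|_2\le C\rho_N .
\end{equation}
This proves the two bounds.

By \eqref{Hl}, $|\ell'(\bar m)\eta_N-\delta_N|\le C\eta_N^2$. The left side of \eqref{Jid} is nonpositive, so \eqref{same} and \eqref{apriori} give
\[
\rho_N^2\le C|\eta_N|_2^2+C|\eta_N|_2\big(|\xi_N|_2+|(z_N,Ap^i)|_2\big)\le C|\eta_N|_2\,\rho_N .
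\]
Thus $|\eta_N/\rho_N|_2\ge c>0$. Finally, $\eta_N/\rho_N=(z^\flat_N/\rho_N,1)+o(1)$ in $L^2(0,T)$, and (C) provides a convergent subsequence.
\end{proof}

After a further extraction, $\rho_N\to\rho_*\ge0$ and $\eta_N/\rho_N\to\eta_*$ almost everywhere. Then $L_N\to L_*:=\ell(\bar m+\rho_*\eta_*)$ almost everywhere, and
\begin{equation}\label{dstar}
\frac{\delta_N}{\rho_N}\longrightarrow\delta_*:=\eta_*\int_0^1\ell'(\bar m+\tau\rho_*\eta_*)\,d\tau\qquad\text{in }L^2(0,T).
\end{equation}

\begin{lemma}\label{frozen}
$\delta_*=0$ almost everywhere.
\end{lemma}

\begin{proof}
By Lemma \ref{moves}, $\zeta_N=z^\sharp_N/(\Gamma_N\rho_N)$ is bounded in $L^2(Q)$. Since $z^\sharp_N=z_N-z_N^\flat$, its norm in $L^2(\cO_{i,d}\times(0,T))$ is $O(1/\Gamma_N)$. Extend $\zeta_N$ by zero and magnify it around $x_i$:
\[
\tilde\zeta_N(X,t)=N^{-1/2}e^{-\ii N^2t}\,\zeta_N(x_i+\nu_iX/N,t).
\]
This sequence is bounded in $L^2(\R\times(0,T))$. A subsequence converges weakly to some $\tilde\zeta$, and $\tilde\zeta=0$ for $X>0$.

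Let $\phi\in C_c^\infty(0,T)$, $\Phi\in C_c^\infty(\R)$ and $a_N(X)=a(x_i+\nu_iX/N)$. Divide \eqref{sharp} by $\Gamma_N\rho_N$ and test it with $N^{-3/2}\phi(t)e^{-\ii N^2t}\Phi(NX_i)$. For large $N$,
\begin{multline*}
\iint\tilde\zeta_N\Big[(\ii\phi-N^{-2}\phi')\Phi-L_N\phi\,(a_N\Phi')'\Big]dXdt\\
=\int_0^T\frac{\delta_N}{\rho_N}\,\theta\phi\,\cos(N^2t)e^{-\ii N^2t}\,dt\int_\R W\,(a_N\Phi')'\,dX .
\end{multline*}
Here $(a_N\Phi')'\to a(x_i)\Phi''$ uniformly, and $\cos(N^2t)e^{-\ii N^2t}\rightharpoonup\frac12$. We pass to the limit for $\Phi$ in a countable set that is dense in $H^2(\R)$. For almost every $t$ and all $\Phi\in H^2(\R)$, we obtain
\begin{equation}\label{cell}
\int_{-\infty}^0\tilde\zeta(X,t)\big(\ii\Phi-L_*(t)a(x_i)\Phi''\big)dX=\frac{a(x_i)}2\,\theta(t)\,\delta_*(t)\int_\R W\Phi''\,dX .
\end{equation}

Fix such a $t$ and let $\kappa=e^{\ii\pi/4}(L_*(t)a(x_i))^{-1/2}$. Take $\Phi\in H^2(\R)$ equal to $e^{\kappa X}$ for $X\le0$. The left side of \eqref{cell} vanishes, while
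\[
\int_\R W\Phi''\,dX=-\kappa^3\int_\R W_0\,e^{\kappa X}dX .
\]
On the support of $W_0$ we have $|\kappa X|\le1$, so $\re e^{\kappa X}>0$ and this integral is not zero. Hence $\delta_*(t)=0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
We show that Lemmas \ref{moves} and \ref{frozen} contradict each other.

If $\rho_*=0$, then \eqref{dstar} gives $\ell'(\bar m)\eta_*=0$. By \eqref{mono}, $\eta_*=0$, which is false.

If $\rho_*>0$, put $\eta=\rho_*\eta_*$. By \eqref{dstar}, $\ell(\bar m+\eta)=\ell(\bar m)$ and $\delta_N\to0$ in $L^2(0,T)$. By \eqref{mono}, $\ell$ is strictly monotone on $\mathcal I+[-r_0,r_0]$ for some $r_0>0$. Hence
\begin{equation}\label{gap}
\text{for almost every }t,\quad\text{either }\eta(t)=0\text{ or }|\eta(t)|>r_0 .
\end{equation}
Taking weak limits in \eqref{flat}, we see that $\eta$ is the mass of the solution of
\[
z_t+\bar LA(z-\xi b_i)=0,\qquad z(0)=0,
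\]
for some $\xi\in L^2(0,T)$. Pass to the variable $s=\int_0^t\bar L$, extend $\xi$ by zero, and set $z=0$ for $s<0$. The Laplace transforms satisfy $\hat\eta=k_i\hat\xi$, so Lemma \ref{agmon}(iii) gives $\eta\in H^{1/2}(-1,S)$.

By \eqref{gap}, $\min(|\eta|/r_0,1)$ is then a function in $H^{1/2}(-1,S)$ with values in $\{0,1\}$. An integer-valued $H^{1/2}$ function on an interval is constant \cite[Appendix B]{BBM}. This one vanishes for $s<0$, so $\eta=0$, which is again false.

Therefore, for large $N$, the pair $\bar v$ is a strict Nash equilibrium associated with $h=h_N$. The corresponding state is $Y_N+B\bar v$, which vanishes at time $T$. \qed

\section{Additional comments and open questions}\label{S5}

\subsection{The role of the hypotheses}

The equality $a(0)=0$ was used only to quote \cite{ACF}. Since the heat equation is null controllable, the same proofs give Theorem \ref{main} and Proposition \ref{linear} for $a\equiv1$.

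Condition \eqref{geo} lets the leader address each follower separately. It excludes the case $\cO_{1,d}=\cO_{2,d}$, which is the one considered in \cite{LBSY} for distributed followers. If the followers share both region and target, \eqref{opt} forces $p^1=p^2$, and \eqref{dual} cannot hold. Our method does not cover that situation.

\subsection{Uniqueness and cost}

Each $\bar v^i$ is the only best response to the strategy of the other follower. We do not know whether $h$ can be chosen so that no other Nash equilibrium exists. Also, the compactness argument of Section \ref{S4} gives no bound on $h$. It would be interesting to estimate the least cost of the leader for $\ell=1+\epsilon\tanh$ as $\epsilon\to0$.

\subsection{Other degenerate systems}

The proof balances one scalar function of time, the coupling in \eqref{opt}, against one scalar strategy. It therefore does not apply to followers who choose arbitrary functions of $(x,t)$. With a semilinear term, as proposed in \cite[Section 5.2]{LBSY}, the adjoint states would depend on the values of $Y$ in $\mathcal G$, and the last step of Theorem \ref{quasi} would become a nonlinear equation. This case and the strongly degenerate one are not treated here.

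\appendix

\section{Proof of Proposition \ref{linear}}\label{AppA}

Absorbing $\ell$ into $a$ and changing signs if necessary, we assume $\ell=1$ and $y_{2,d}(\beta,T)>0$. Suppose that $(v^1,v^2)$ is a Nash equilibrium associated with $h$ and that $y(T)=0$. Put
\[
d_1=\dd(\beta,1)<d_2=\dd(\sup\cO,1),\qquad \hat f(\lambda)=\int_0^Te^{-\lambda(T-t)}f(t)\,dt .
\]
The transforms of $y$, $h$ and $v^i$ are entire, and bounded for $\re\lambda\ge0$.

The variation $e^{-\lambda(T-t)}$ of $v^2$ produces the variation $e^{-\lambda(T-t)}u^2_\lambda-e^{-\lambda T}e^{-tA}u^2_\lambda$ of the state. The first order condition of follower $2$, extended by linearity to complex variations, gives for $\re\lambda>0$
\begin{equation}\label{foc}
\mu_2\hat v^2(\lambda)=\int_{\cO_{2,d}}\big(\hat y_{2,d}(\lambda)-\hat y(\lambda)\big)u^2_\lambda\,dx+O(e^{-T\re\lambda}).
\end{equation}

\emph{Lower bound.} Let $\lambda=\tau^2$ with $\tau>0$ large, and write $u=u^2_\lambda$. Both $u$ and $au_x$ are positive and increasing in $(0,1)$. Since
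\[
\big((au_x)^2-\lambda au^2\big)_x=-\lambda a'u^2\le0,\qquad u(x)\ge(au_x)(0)\int_0^xa^{-1},
\]
we have $u_x/u\le\tau a^{-1/2}+C$ on $[\sup\cO,1]$. Hence $u(x)\ge ce^{-\tau\dd(x,1)}$ there.

Extended by zero for $t>T$, the function $y$ solves $y_t=(ay_x)_x$ in $(\sup\cO,1)\times(0,\infty)$. By interior regularity it is continuous there. So $y_{2,d}-y\ge c$ on $(\beta',\beta)\times(t_0,T)$ for some $\beta'<\beta$ and $t_0<T$.

This rectangle contributes at least $c\tau^{-3}e^{-d_1\tau}$ to \eqref{foc}. The points $x<\beta'$ contribute exponentially less, by Lemma \ref{agmon}(ii), and the times $t<t_0$ contribute $O(e^{-(T-t_0)\tau^2})$. Thus
\begin{equation}\label{lowv}
\hat v^2(\tau^2)\ge c\,\tau^{-3}e^{-d_1\tau}\qquad\text{for large }\tau .
\end{equation}

\emph{Upper bound.} Because $y(T)=0$, the state equation gives
\[
A(\hat y-B\hat v)-\lambda\hat y=\hat h\one_\cO+e^{-\lambda T}y_0 .
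\]
For $\lambda\notin[0,\infty)$ this means
\begin{equation}\label{yhat}
\hat y=\hat v^1u^1_{-\lambda}+\hat v^2u^2_{-\lambda}+(A-\lambda)^{-1}\big(\hat h\one_\cO+e^{-\lambda T}y_0\big).
\end{equation}
Choose $r>0$ and $\varphi\in(0,\pi/4)$ with $(d_2-2r)\tan\varphi>d_1$, and let $E=\{x:r\le\dd(x,1)\le2r\}$. Take $\lambda=\tau^2$ with $\arg\tau=\pm\varphi$ and $|\tau|$ large. Then $-\lambda=\kappa^2$ with $\re\kappa=\tan\varphi\,\re\tau$.

By \eqref{foc} and Lemma \ref{agmon}(ii), $|\hat v^2|\le Ce^{-(d_1-\epsilon)\re\tau}$ for every $\epsilon>0$. We apply Lemma \ref{agmon} on $E$ to each term of \eqref{yhat}. Up to arbitrarily small losses, the term with $\hat v^2$ decays in $\re\tau$ at the exponential rate $d_1+r\tan\varphi$, and the others at a rate of at least $(d_2-2r)\tan\varphi$. So there is $d_3>d_1$ such that
\[
\|\hat y(\tau^2)\|_{L^2(E)}\le Ce^{-d_3\re\tau}
\]
on both rays. By the Phragm\'en--Lindel\"of principle for $e^{d_3\tau}\hat y(\tau^2)$, the same bound holds for real $\tau>0$.

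For such $\tau$, the function $w=\hat y(\tau^2)$ solves $(aw_x)_x+\tau^2w=-e^{-\tau^2T}y_0$ in $(\sup\cO,1)$, with $w(1)=\hat v^2(\tau^2)$. The equation gives $\|w_x\|_{L^2(E)}\le C\tau^2e^{-d_3\tau}$ for large $\tau$. The energy $\mathcal E=\tau^2aw^2+(aw_x)^2$ satisfies
\[
\mathcal E_x\le C\mathcal E+e^{-2\tau^2T}y_0^2\qquad\text{in }(\sup\cO,1),
\]
with $C$ independent of $\tau$. Gronwall's lemma, from a point of $E$ to $x=1$, yields $|\hat v^2(\tau^2)|\le C\tau e^{-d_3\tau}$. This contradicts \eqref{lowv}. \qed

\section{Well-posedness of system \eqref{state}}\label{AppB}

\emph{Existence.} Given $m\in L^2(0,T)$, let $y$ be the solution \eqref{duh} with $L=\ell(m)$, $z_0=y_0$ and $G=LBv+A^{-1}(h\one_\cO)$. By (C), the map $m\mapsto(y,1)$ has relatively compact range in $L^2(0,T)$.

This map is continuous. Indeed, if $m_n\to m$, then $\ell(m_n)\to\ell(m)$ boundedly and in measure. Every weak limit of the states therefore solves the linear problem for $m$, whose solution is unique, and (C) gives strong convergence of the masses. Schauder's theorem provides a solution of \eqref{abs}.

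\emph{Uniqueness.} By the Hardy--Littlewood--Sobolev inequality, convolution with $t^{-3/4}$ maps $L^2$ into $L^4$, and convolution with $t^{-1/2}$ maps $L^{4/3}$ into $L^4$. By \eqref{duh} and \eqref{ker}, every solution thus lies in $L^4(0,T;H)$.

Let $y,\tilde y$ be two solutions, with coefficients $L,\tilde L$. Put $z=y-\tilde y$ and $\eta=(z,1)$. Then
\[
z_t+LAz=-(L-\tilde L)A(\tilde y-Bv),\qquad |L-\tilde L|\le C|\eta| .
\]
Pair \eqref{duh} with $e^{-\epsilon A}1$, use \eqref{ker} and let $\epsilon\to0$. This gives
\[
|\eta(t)|\le C\int_0^t\Big((t-t')^{-3/4}\|\tilde y(t')\|+(t-t')^{-1/2}|v(t')|\Big)|\eta(t')|\,dt' .
\]
If $\eta=0$ on $(0,t_0)$ and $I=(t_0,t_1)$, it follows that
\[
\|\eta\|_{L^4(I)}\le C\big(\|\tilde y\|_{L^4(I;H)}+\|v\|_{L^2(I)}\big)\|\eta\|_{L^4(I)} .
\]
So $\eta=0$ on $I$ whenever $t_1-t_0$ is below a threshold independent of $t_0$. After finitely many steps, $\eta=0$ on $(0,T)$. Then $L=\tilde L$ and $z=0$, which proves Proposition \ref{wp}. \qed

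\end{document}
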